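# Arbitrary Dynamics in the Adaptive Learning Algorithm for Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The adaptive learning algorithm (ALA) of Chen and Chang divides the learning rate of Oja's rule by a running estimate of the eigenvalue. In the original simulations this estimate has a constant gain $\gamma$. We ask what the weight vector can then do on independent, identically distributed inputs as the learning rate decreases to zero. For every $\gamma\in(0,1)$, every positive definite covariance matrix, and every smooth flow on the space of directions, we construct a symmetric input distribution with that covariance whose averaged ALA is exactly the given flow, up to a constant change of speed. With the schedule $1/t$, the stochastic algorithm is almost surely asymptotic to a trajectory. One linear neuron can thus find the minor component, rotate forever, or solve the Lorenz equations. We also locate the onset of this behavior up to constant factors. When the relative eigenvalue gaps are of order $g$, a kurtosis below a small multiple of $g/\gamma$ forces convergence to an approximate eigenvector, while a kurtosis of $3+O(g/\gamma)$ suffices for any given flow.**

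## I. Introduction

Many signal processing systems must compress a stream of patterns without storing it and without knowing its scale. Principal component analysis (PCA) does this by keeping the directions of largest variance. A linear neuron trained by Oja's rule [2] learns the first of these directions, and Sanger's network [3] learns the following ones. Nearly optimal error bounds are now known for Oja's method [4], but they require a learning rate matched to the unknown eigenvalues.

Chen and Chang [1] met this difficulty with the adaptive learning algorithm (ALA). Each neuron keeps a running average of its squared normalized output and divides its learning rate by that average. Other ways of reducing the tuning are studied in [5]–[7]. The description of the ALA lets the gain $\gamma$ of the average decrease to zero, and its analysis treats the average as the true eigenvalue. The simulations in [1], however, use the constant gain $\gamma=0.01$. The average then keeps fluctuating, and it is correlated with the pattern being learned.

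Such correlation is known to move the limit of an adaptive optimizer. Reddi, Kale, and Kumar [8] used rare large gradients to make Adam miss the minimizer of a convex problem. Dereich and Jentzen [9] identified the averaged vector field of Adam, and the displacement of the limit is analyzed further in [10], [11]. Oscillations have also been found in Oja's rule [12] and in RMSProp [13], but they come from step sizes that do not vanish. These results do not say which motions are possible in the ALA. The ALA looks very constrained: the objective is fixed by the covariance matrix, and the adaptation only multiplies each update by a positive scalar.

In this paper we show that every smooth motion of the weight direction is possible, whatever the covariance matrix. The realization is exact and holds on the whole sphere (Proposition 7), and the stochastic algorithm follows it (Proposition 1). The order of the kurtosis used in the construction cannot be lowered (Proposition 2). Results asserting that a class of models contains all dynamics go back at least to Smale [14]. We know of none for a PCA rule.

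Section II introduces the averaged field and gives a condition under which the ALA does perform PCA. Section III constructs the inputs that realize a prescribed flow. Section IV contains examples, and Section V concludes.

## II. Mathematical Background and Previous Work

Let the inputs $x_t\in\mathbf R^n$, $n\ge2$, be independent with a common zero-mean distribution $P$. Its covariance matrix $C$ is positive definite, with orthonormal eigenvectors $v_1,\dots,v_n$ in decreasing order of eigenvalue. Let $S$ be the unit sphere, and let $\Pi_u=I-uu^T$ for $u\in S$. The *kurtosis* of $P$ is
$$K=\max_{u\in S}E(u^Tx)^4/(u^TCu)^2 .$$
The letter $A$ denotes constants that may change from line to line.

The first neuron of the ALA is not affected by the others, so we study it alone. Put $q=1-\gamma$ with $0<\gamma<1$. With $u_t=w_t/\|w_t\|$, $y_t=u_t^Tx_t$, and $V_t=w_t^Tx_t$, its updates are
$$\hat\lambda_t=q\hat\lambda_{t-1}+\gamma y_t^2,\tag{1}$$
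$$w_{t+1}=w_t+\frac{\beta_t}{\hat\lambda_t}V_t(x_t-V_tw_t).\tag{2}$$
As in [1], $w_{t+1}$ is reset to length $1/\sqrt2$ if its squared length exceeds $1/\beta_{t+1}+1/2$. If (2) gives zero, we reset to $u_t/\sqrt2$.

The schedule $\beta_t>0$ is nonincreasing, with $\sum\beta_t=\infty$ and $\sum\beta_t^2<\infty$. Learning starts at a time $t_0$ from a fixed nonzero weight vector of length at most one and a fixed positive estimate. Increasing $t_0$ therefore means starting with a smaller learning rate.

Freezing the direction in (1) and averaging the tangential part of (2) gives the vector field
$$F(u)=E\,\frac{(u^Tx_0)\,\Pi_ux_0}{\Lambda(u)},\qquad \Lambda(u)=\gamma\sum_{k\ge0}q^k(u^Tx_{-k})^2.\tag{3}$$
This is the counterpart of the field in [9]. It is odd in $u$ and does not change when the inputs are multiplied by a constant.

Call $P$ *admissible* if $E\|x\|^{16}<\infty$ and $P(u^Tx=0)<q^8$ for every $u\in S$. The next proposition shows that (3) governs the actual algorithm.

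*Proposition 1:* Let $P$ be admissible, and define $e_t$ by $u_{t+1}=u_t+\beta_t(F(u_t)+e_t)$.

(a) $F$ is of class $C^2$, and $\|w_t\|\to1$ almost surely.

(b) For every positive, nonincreasing, square-summable sequence $b_t$, the series $\sum b_te_t$ converges almost surely. Moreover, $\sup_T\|\sum_{t=t_0}^Tb_te_t\|\to0$ in probability as $t_0\to\infty$.

(c) Suppose that $\beta_t=1/t$ and that the extension $v\mapsto\|v\|F(v/\|v\|)$ has Lipschitz constant at most $1/8$. Then almost surely there is a solution $\xi$ of $\dot\xi=F(\xi)$ on $S$ with $w_t-\xi(\log t)\to0$. Moreover, $\sup_{t\ge t_0}\|u_t-\xi(\log t)\|\to0$ in probability as $t_0\to\infty$.

*Proof:* Given in the Appendix. □

Two simpler rules have tame averaged fields. If the denominator in (3) contained only past patterns, the field would be a positive multiple of Oja's field $\Pi_uCu$. This is the idea behind the delayed estimates of [15]. If the learning rate were a function of the present output alone, the field would be the gradient of the mean of a function of $u^Tx$, as in nonlinear Hebbian learning [16]. The ALA uses the past and the present together.

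To measure the eigenvalue gaps, write
$$C=I+gB,\qquad 0<g\le1,$$
with a fixed positive semidefinite matrix $B$. Up to scale, every covariance matrix has this form with $g=1$.

*Proposition 2:* Let $B$ have distinct eigenvalues. There are $\delta_0,A>0$, depending only on $B$, such that the following holds for every admissible $P$ with covariance $I+gB$ and $K\le\delta_0\,g/\gamma$. The field $F$ has exactly $2n$ zeros $\pm u_i^*$, with $\|u_i^*-v_i\|\le A\gamma K/g$, and $w_t$ converges almost surely to one of them. If $|v_1^Tu_{t_0}|\ge A\gamma K/g$, the probability that the limit is $\pm u_1^*$ tends to one as $t_0\to\infty$.

*Proof:* Given in the Appendix. □

The next section shows that nothing of this conclusion survives at a kurtosis larger by a constant factor.

## III. The ALA for a Prescribed Flow

Fix a positive semidefinite matrix $B$, a number $\bar\gamma\in(0,1)$, and a smooth tangent field $X$ on $S$ with $X(-u)=-X(u)$. The last condition is necessary because $F$ is odd. Let $M$ be the projective space obtained by identifying $u$ with $-u$. Then $X$ is an arbitrary smooth vector field on $M$, and we identify it with the one-form $X^Tdu$. Put $N=n(n+1)/2$.

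For $0<\gamma\le\bar\gamma$ and $0<g\le1$, the inputs are built as follows.

**Step 1:** Let $Q_0(z)$ be the probability density proportional to $(1+\|z\|^2/\varsigma)^{-n-9}$, with $\varsigma$ chosen so that its covariance is $I$.

**Step 2:** Choose real functions $\chi_0,\dots,\chi_{2N}\in C_c^\infty(0,\infty)$ and $a_0,\dots,a_{2N}\in C^\infty(M)$. Let $\nu$ be the function with Fourier transform
$$\int e^{i\rho u^Tz}\nu(z)\,dz=\sum_ja_j(u)\chi_j(\rho),\qquad \rho>0,\ u\in S.$$

**Step 3:** Choose $0<\varepsilon\le1/2$ and put
$$Q=(1-\varepsilon)Q_0+\nu+\varepsilon\,\mathcal N(0,B'/\varepsilon),\qquad B'=(1+\gamma+\varepsilon)I+(1+2g)B,$$
where $\mathcal N$ denotes a Gaussian density.

**Step 4:** With probability $1-\gamma g$, draw $x$ from $\mathcal N(0,I)$. Otherwise draw $z$ from $Q$ and put $x=z/\sqrt\gamma$.

**Step 5:** Divide $x$ by $\sqrt{1+2g}$.

*Remarks:*

i) The Fourier transform of $\nu$ is real, even, smooth, compactly supported, and zero near the origin. Hence $\nu$ is a real even Schwartz function whose integral and moments all vanish. Applying $(1-\Delta)^{n+9}$ to the transform gives
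$$|\nu|\le A\sum_j\|a_j\|_{C^{2n+18}}\;Q_0,\tag{4}$$
where $A$ depends only on $n$ and the $\chi_j$. We shall arrange that $|\nu|\le Q_0/4$. Then $Q$ is a positive probability density, and the inputs are admissible.

ii) The covariance after Step 4 is $(1-\gamma g)I+g[(1-\varepsilon)I+B']=(1+2g)(I+gB)$. Step 5 makes it $I+gB$. That step changes neither $F$ nor $K$, so we omit it from the calculations.

iii) Step 2 prescribes a perturbation of the distribution of the output separately for each direction. The device comes from the range theory of the Radon transform [17].

It remains to choose $\chi_j$, $a_j$, and $\varepsilon$. We first express $F$ through a one-form on a space of functions. We then show that this form restricts to a contact form in dimension $2N+1$, and that a contact form can induce any prescribed one-form on $M$.

Put $G(s)=(1+2s)^{-1/2}$ and $\psi(s)=\int e^{-sz_1^2}Q_0(z)\,dz$. Define
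$$T\chi(s)=(\pi s)^{-1/2}\int_0^\infty e^{-\rho^2/4s}\chi(\rho)\,d\rho,\qquad r_u(s)=\varepsilon\big[G(s\,u^TB'u/\varepsilon)-\psi(s)\big],$$
$$f_u=r_u+\sum_ja_j(u)\,T\chi_j.\tag{5}$$
For a function $f$ on $(0,\infty)$, let
$$W(f)(s)=\prod_{k\ge1}\big[\phi(q^ks)+\gamma f(q^ks)\big],\qquad \phi(s)=(1-\gamma g)G(\gamma s)+\gamma g\,\psi(s).\tag{6}$$

*Proposition 3:* If $|\nu|\le Q_0/4$, then
$$F(u)^Tdu=-g\int_0^\infty df_u(s)\;W(gf_u)(s)\,\frac{ds}{2s},\tag{7}$$
where $df_u$ is the differential with respect to $u$.

*Proof:* The identity $e^{-sy^2}=(4\pi s)^{-1/2}\int_{\mathbf R}e^{-\rho^2/4s}e^{i\rho y}d\rho$ gives $\int e^{-s(u^Tz)^2}Q(z)\,dz=\psi(s)+f_u(s)$. With $y=u^Tx$, it follows that
$$Ee^{-s\gamma y^2}=\phi(s)+\gamma gf_u(s).$$
Differentiating on the sphere gives $E\{y\,\Pi_ux\,e^{-s\gamma y^2}\}=-g\nabla f_u(s)/2s$. Now insert $1/\Lambda=\int_0^\infty e^{-s\Lambda}ds$ in (3) and use the independence of the patterns. Fubini's theorem applies because the expectation in (3) converges absolutely for admissible inputs. □

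Let $m(s)=\min(s,1/s)^{1/4}$. Let $\mathcal B$ be the Banach space of continuous functions $f$ on $(0,\infty)$ such that $f/m\to0$ at both ends, with norm $\sup|f|/m$.

To obtain constants that are uniform in $\gamma$ and $g$, we work on the closed rectangle $\mathcal R=[0,\bar\gamma]\times[0,1]$. For $\gamma=0$, replace (6) by
$$W(f)(s)=\exp\Big(-s+\int_0^s\big[g(\psi(\rho)-1)+f(\rho)\big]\frac{d\rho}{\rho}\Big).\tag{8}$$
For $(\gamma,g)\in\mathcal R$, define a linear functional $\theta$ and a one-form $\Theta$ on $\mathcal B$ by
$$\theta[h]=-\int_0^\infty h\,W(0)\frac{ds}{2s},\qquad \Theta(f)[h]=-\int_0^1\!\!\int_0^\infty h\;DW(\tau gf)[f]\,\frac{ds}{2s}\,d\tau .$$
Then $\Theta(0)=0$, and (7) becomes
$$F(u)^Tdu=g\,d\big(\theta[f_u]\big)+g^2\,\Theta(f_u)[df_u].\tag{9}$$

*Proposition 4:*

(a) The space $\mathcal D=T(C_c^\infty(0,\infty))$ is dense in $\mathcal B$.

(b) The map $u\mapsto r_u$ is smooth from $M$ to $\mathcal B$. It and each of its derivatives are $O(\varepsilon^{3/4})$, uniformly on $\mathcal R$.

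(c) We have $\|\theta\|\le4$. The form $\Theta$ is smooth, and it and each of its derivatives are bounded on bounded subsets of $\mathcal B$, uniformly on $\mathcal R$. For fixed $f$ and $h$, both $\theta[h]$ and $\Theta(f)[h]$ are continuous on $\mathcal R$.

*Proof:* (a) The function $T\chi$ is exponentially small at zero and is $O(s^{-1/2})$ at infinity, so it belongs to $\mathcal B$. A continuous functional on $\mathcal B$ is a signed measure $\mu$ with $\int m\,d|\mu|<\infty$. If it annihilates $\mathcal D$, then $\int s^{-1/2}e^{-\rho^2/4s}\mu(ds)=0$ for all $\rho>0$. Uniqueness of the Laplace transform in the variable $1/4s$ gives $\mu=0$. The Hahn–Banach theorem proves density.

(b) Write $r_u=\varepsilon(G-\psi)+\varepsilon(G(\sigma\,\cdot)-G)$ with $\sigma=u^TB'u/\varepsilon\ge1$. The functions $G-\psi$ and $(s\,d/ds)^jG$, $j\ge1$, are $O(\min(s,s^{-1/2}))$. Also $m(\sigma s)\le\sigma^{1/4}m(s)$. Hence the derivatives of $G(\sigma\,\cdot)-G$ with respect to $\log\sigma$ have norm $O(\sigma^{1/4})$, and by integration so does the function itself. Finally, $\sigma=O(1/\varepsilon)$, and the derivatives of $\log\sigma$ in $u$ are bounded.

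(c) We have $0<\phi\le1$, $\int m\,ds/s=8$, and
$$\gamma\sum_km(q^ks)\le\frac{2\gamma}{1-q^{1/4}}\le8 .$$
Thus $f\mapsto W(f)(s)$ is entire on the complexification of $\mathcal B$, and $|W(f)(s)|\le e^{8\|f\|}$ for all $s,\gamma,g$. Cauchy's estimates give the smoothness and the bounds.

Fix $f$ and $s$. Where $\gamma>0$, the product (6) converges locally uniformly in $(\gamma,g)$ and is therefore continuous. Its factors have the form $1+\gamma\eta(q^ks)$, where $|\eta(\rho)|\le2\rho+\|f\|\rho^{1/4}$ and
$$\eta(\rho)=-\rho+g(\psi(\rho)-1)+f(\rho)+o(1)\qquad(\gamma\to0),$$
uniformly for $\rho\le s$ and $g\le1$. Up to an error $O(\gamma)$, the logarithm of the product is a Riemann sum in $\log\rho$, with mesh $-\log q\sim\gamma$. It converges to the exponent in (8). So $W(f)(s)$ is continuous on $\mathcal R$, and by the uniform bounds it is jointly continuous with $f$. Cauchy's formula gives the same for $DW$. Dominated convergence finishes the proof. □

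The next proposition is the reason why the ALA differs from the two simpler rules of Section II. Because the present pattern is treated differently from the past ones, the exterior derivative of $\Theta$ has infinite rank.

*Proposition 5:* Fix $(\gamma,g)\in\mathcal R$, and let $\Omega$ be the exterior derivative of $\Theta$ at the origin. There is a $2N$-dimensional subspace $\mathcal V\subset\mathcal D\cap\ker\theta$ on which $\Omega$ is nondegenerate. There is also an $f_0\in\mathcal D$ with $\theta[f_0]=1$.

*Proof:* We have $\Omega(f,h)=b(f,h)-b(h,f)$, where $b(f,h)=-\int h\,DW(0)[f]\,ds/2s$. Moreover, $W(0)>0$, and
$$\frac{DW(0)[f](s)}{W(0)(s)}=\gamma\sum_{k\ge1}\frac{f(q^ks)}{\phi(q^ks)}\quad(\gamma>0),\qquad \frac{DW(0)[f](s)}{W(0)(s)}=\int_0^sf(\rho)\frac{d\rho}\rho\quad(\gamma=0).$$
Let $i,j$ range over $1,\dots,2N+2$.

If $\gamma>0$, take nonzero bump functions $h_i$ with disjoint supports in $(q,1)$, and put $f_i(s)=h_i(s/q)$. Then $b(h_j,f_i)=0$. Only $k=1$ contributes to $b(f_i,h_j)$, which is nonzero exactly when $i=j$.

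If $\gamma=0$, take nonzero smooth bump functions $H_i$ with disjoint supports, and put $h_i=sH_i'$ and $f_i=s(sH_i)'$. Then $\Omega(f_i,h_j)=\frac12\delta_{ij}\int W(0)H_i^2\,ds$.

In both cases the matrix $(\Omega(f_i,h_j))$ is invertible. It stays invertible when the functions are replaced by close approximations from $\mathcal D$. Thus $\Omega$ has rank at least $2N+2$ on a finite-dimensional subspace of $\mathcal D$. Restriction to $\ker\theta$ lowers the rank by at most two, and the normal form of an alternating form yields $\mathcal V$. Finally, $f_0$ exists because $\theta\ne0$ and $\mathcal D$ is dense. □

A one-form $\omega_0$ in dimension $2N+1$ is a *contact form* if it is nowhere zero and $d\omega_0$ is nondegenerate on $\ker\omega_0$. Darboux's theorem [18, Thm. 2.5.1] states that around any point there are smooth coordinates $(z,p,k)\in\mathbf R\times\mathbf R^N\times\mathbf R^N$, centered at that point, in which $\omega_0=dz+p\cdot dk$.

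The next proof combines this theorem with Moser's argument for Gray stability [18, Sec. 2.2]. The idea of inducing a given form from a universal one appears in [19]. Contact geometry was used to prove universality of Euler flows in [20].

*Proposition 6:* Let $\omega_0$ be a smooth one-form on $\mathbf R^{2N+1}$ that is a contact form near the origin. For all small $c>0$ there are smooth maps $\sigma_c:M\to\mathbf R^{2N+1}$, tending to zero in $C^\infty$ as $c\to0$, with the following property. Let $\omega_j$, $j\ge1$, be smooth one-forms on $M\times\mathbf R^{2N+1}$ that converge to $\omega_0$ in $C^\infty$ on compact sets. Then for large $j$ there are smooth maps $\sigma_{c,j}$, converging to $\sigma_c$ in $C^\infty$, such that $u\mapsto(u,\sigma_{c,j}(u))$ pulls $\omega_j$ back to $cX^Tdu$.

*Proof:* Use Darboux coordinates on a neighborhood of a closed ball about the origin. Identify $\mathbf R^N$ with the symmetric $n\times n$ matrices, with the trace inner product. For tangent vectors $v\perp u$ with $\|v\|\le\max\|X\|+2$, put
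$$\Sigma(u,v)=\Big(0,\ \tfrac12\sqrt c\,(uv^T+vu^T),\ \sqrt c\,uu^T\Big).$$
This is well defined on the tangent bundle of $M$, and its image lies inside the ball for small $c$. Direct calculation gives
$$\Sigma^*\omega_0=c\,v^Tdu.\tag{10}$$
Set $\sigma_c(u)=\Sigma(u,X(u))$.

Let $\omega_j^u$ be the restriction of $\omega_j$ to $\{u\}\times\mathbf R^{2N+1}$. For large $j$, all the forms $\alpha_\tau=\omega_0+\tau(\omega_j^u-\omega_0)$, $0\le\tau\le1$, are contact forms on the ball. So there is a unique field $Y_\tau\in\ker\alpha_\tau$ such that $\dot\alpha_\tau+d\alpha_\tau(Y_\tau,\cdot)$ vanishes on $\ker\alpha_\tau$.

As $j\to\infty$, this field tends to zero with all derivatives, including those in $u$. Its flow $\varphi^u_\tau$ therefore exists up to time one near the image of $\Sigma$, and tends to the identity in the same sense. By Cartan's formula, the $\tau$-derivative of $(\varphi_\tau^u)^*\alpha_\tau$ is a pointwise multiple of $(\varphi_\tau^u)^*\alpha_\tau$. Hence $(\varphi_1^u)^*\omega_j^u$ is a pointwise multiple of $\omega_0$.

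Pull $\omega_j$ back by $(u,v)\mapsto(u,\varphi_1^u(\Sigma(u,v)))$. By (10), the result vanishes on vectors with $du=0$. It therefore equals $c\,Z_j(u,v)^Tdu$ for a tangent vector $Z_j(u,v)$, and $Z_j(u,v)\to v$ in $C^\infty$.

For large $j$, the map $v\mapsto X(u)+v-Z_j(u,v)$ is a contraction of the unit ball about $X(u)$ in the tangent space. Its fixed point $v_j(u)$ satisfies $Z_j(u,v_j(u))=X(u)$. By the implicit function theorem, $v_j$ is smooth and tends to $X$ in $C^\infty$. Take $\sigma_{c,j}(u)=\varphi_1^u(\Sigma(u,v_j(u)))$. □

We can now prove the main result.

*Proposition 7:* Let $c_0>0$. There are constants $c_1,A>0$, depending only on $B,X,\bar\gamma,c_0$, with the following property. For all $0<\gamma\le\bar\gamma$ and $0<g\le1$, there is an admissible distribution with a smooth, positive, even density and covariance $I+gB$ such that
$$F=c\,g^2X\ \text{ on all of }S,\qquad K\le3+A\,g/\gamma,\tag{11}$$
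for a constant $c\in[c_1,c_0]$.

*Proof:* Fix $(\gamma_0,g_0)\in\mathcal R$, and take $\mathcal V$ and $f_0$ from Proposition 5 at this point. Choose the $\chi_j$ so that $T\chi_0=f_0$ and $T\chi_1,\dots,T\chi_{2N}$ form a basis of $\mathcal V$. For $(\gamma,g)$ near $(\gamma_0,g_0)$, define on $M\times\mathbf R\times\mathcal V$
$$\Phi(u,\zeta,f)=r_u+f+\frac{g\zeta-\theta[r_u+f]}{\theta[f_0]}\,f_0,\qquad \omega=d\zeta+\Phi^*\Theta,$$
where $\theta$ and $\Theta$ are taken at $(\gamma,g)$.

Any smooth map $\sigma(u)=(\zeta(u),f(u))$ gives a function $f_u=\Phi(u,\sigma(u))$ of the form (5), and so determines the $a_j$. We have $\theta[f_u]=g\zeta(u)$. Provided that $|\nu|\le Q_0/4$, formula (9) then says that $F^Tdu$ is $g^2$ times the pullback of $\omega$ by $u\mapsto(u,\sigma(u))$.

Let $(\gamma,g,\varepsilon)\to(\gamma_0,g_0,0)$. By Proposition 4, $\Phi$ tends in $C^\infty$ on compact sets to $\Phi_0(\zeta,f)=f+g_0\zeta f_0$. The coefficients of $\omega$ converge pointwise, and their derivatives of each order stay bounded on compact sets. By the Arzelà–Ascoli theorem, $\omega$ converges in $C^\infty$ on compact sets to
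$$\omega_0=d\zeta+\Phi_0^*\Theta,$$
with $\Theta$ now taken at $(\gamma_0,g_0)$. At the origin, $\omega_0=d\zeta$ has kernel $\mathcal V$, and $d\omega_0$ equals $\Omega$ on this kernel. Thus $\omega_0$ is a contact form near the origin, and Proposition 6 applies.

Choose $c\le c_0$ so small that the coefficients $a_j$ of $\Phi_0\circ\sigma_c$ make the right side of (4) at most $Q_0/8$. For all positive $(\gamma,g,\varepsilon)$ close enough to $(\gamma_0,g_0,0)$, there is then a $\sigma$ that pulls $\omega$ back to $cX^Tdu$ and gives $|\nu|\le Q_0/4$. Indeed, a sequence of exceptions would contradict Proposition 6. For this $\sigma$ we have $F=cg^2X$.

Hence one $c$ and one $\varepsilon>0$ serve for all positive $(\gamma,g)$ in a neighborhood of $(\gamma_0,g_0)$. Finitely many such neighborhoods cover $\mathcal R$, so $c$ and $\varepsilon$ can be kept bounded away from zero. In particular, $\int\|z\|^4Q\le A$. After Step 4 we have $E(u^Tx)^2\ge1$ and $E(u^Tx)^4\le3+Ag/\gamma$ for every $u\in S$. This gives the bound on $K$. □

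Suppose that $B$ has distinct eigenvalues and that $X$ does not have exactly $2n$ zeros. By Proposition 2, every admissible distribution with covariance $I+gB$ that realizes a positive multiple of $X$ has $K>\delta_0g/\gamma$. Also $K\ge1$ always. The least kurtosis needed to realize $X$ is therefore of exact order $1+g/\gamma$.

## IV. Examples

Fix any positive definite $C$ and any $\gamma\in(0,1)$, for instance the value $0.01$ used in [1]. Apply Proposition 7 with $g=1$ and rescale the inputs to have covariance $C$. Take $c_0$ small enough for Proposition 1(c). Unless stated otherwise, $\beta_t=1/t$.

*Perpetual rotation.* Let $n$ be even, and let $X(u)=Ju$ with $J$ orthogonal and antisymmetric. If $u_t$ converged to some $u$, Proposition 1(b) would make $\sum\beta_tF(u_t)$ converge, which forces $F(u)=0$. But $F$ has no zeros. So for every allowed schedule and every start, the ALA almost surely fails to converge. For $n=2$, counterclockwise $J$, and $\beta_t=1/t$, there is a random phase $\vartheta$ such that, almost surely,
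$$w_t-\big(\cos(c\log t+\vartheta),\ \sin(c\log t+\vartheta)\big)^T\to0 .$$

*The minor component.* Suppose that the smallest eigenvalue of $C$ is simple, and let $X(u)=-\Pi_uCu$. The trajectories $e^{-\tau C}u/\|e^{-\tau C}u\|$ converge to $\pm v_n$ unless $u\perp v_n$. From any start not orthogonal to $v_n$, the ALA therefore converges to the direction of least variance, with probability tending to one as $t_0\to\infty$.

*The Lorenz system.* Let $n=4$, and use the ratios $(w^{(1)},w^{(2)},w^{(3)})/w^{(4)}$ of the weights as a chart on $M$. The Lorenz system has a solid ellipsoid that its trajectories cannot leave [21]. Let $X$ be the Lorenz field in this chart, cut off smoothly outside a neighborhood of the ellipsoid, and start in its interior. With probability tending to one as $t_0\to\infty$, the three ratios are asymptotic to an exact solution of the Lorenz equations, evaluated at time $c\log t$.

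*Finite data sets.* Some experiments in [1] draw patterns repeatedly from a finite set. Take independent samples $z_1,\dots,z_L$ from a distribution $P$ constructed above, with second moment matrix $C_L$. Let $P_L$ be uniform on the points $\pm C^{1/2}C_L^{-1/2}z_i$. It has mean zero and covariance exactly $C$.

Almost surely $P_L\to P$ weakly, with bounded 16th moments. Compactness of $S$ and the portmanteau theorem give
$$\limsup_L\ \sup_uP_L(|u^Tx|\le\delta)\le\sup_uP(|u^Tx|\le\delta).$$
So for large $L$ the $P_L$ are admissible, and the bounds in Part 1 of the proof of Proposition 1 hold uniformly. The fields $F_L$ are thus bounded in $C^2$. They converge pointwise to $F$, since $(x_0,\Lambda(u))$ converges in distribution and the integrands in (3) are uniformly integrable. Hence $F_L\to F$ in $C^1$. In particular, for even $n$ and every $C$ and $\gamma$, there is a finite data set with covariance $C$ on which the ALA almost surely does not converge.

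## V. Conclusion

We have determined the possible motions of the first ALA neuron when its eigenvalue estimate has a constant gain. Up to speed, they are all the smooth flows on the space of directions, and the covariance matrix places no restriction on them. For a fixed spectral shape $B$ with distinct eigenvalues, the deciding quantity is $\gamma K/g$. When it is small the ALA performs approximate PCA, and any given flow can be realized with $K=3+O(g/\gamma)$.

The constants, including the speed, come from a compactness argument and are not explicit. The results do not concern schedules in which $\gamma$ decreases to zero during learning. Using $\hat\lambda_{t-1}$ in (2), in the spirit of [15], turns the averaged field back into a positive multiple of Oja's field.

## Appendix

### Proof of Proposition 1

We use the Poisson equation method of [22] and a shadowing argument of the kind found in [23]. Constants may depend on $P$, $\gamma$, and the initial values, but not on $t_0$.

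*Part 1: Moments.* Admissibility, compactness of $S$, and Fatou's lemma give a $\delta>0$ with $\vartheta=q^{-8}\sup_uP(|u^Tx|\le\delta)<1$. For any directions $u_t$ determined by the past, (1) gives
$$E\{\hat\lambda_t^{-8}\mid\text{past}\}\le\vartheta\hat\lambda_{t-1}^{-8}+(\gamma\delta^2)^{-8}.$$
Together with Minkowski's inequality, this shows that for an initial estimate $\lambda$,
$$\|\hat\lambda_t\|_{L^8}+\|1/\hat\lambda_t\|_{L^8}\le A(\lambda+1/\lambda).\tag{A1}$$
By Fatou's lemma, $1/\Lambda(u)$ is bounded in $L^8$, uniformly in $u$. So are $\|x\|^2$, $\Lambda$, and the derivatives of $\Lambda$ in $u$.

The quadratic form $\Lambda$ is almost surely positive definite, so the integrand in (3) is smooth in $u$. Its derivatives up to order two are sums of products of at most six factors bounded in $L^8$. They are uniformly integrable, and so $F\in C^2$.

*Part 2: The length stays bounded.* Put
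$$R_t=\|w_t\|,\qquad h_t=y_t\Pi_{u_t}x_t/\hat\lambda_t,\qquad \alpha_t=\beta_ty_t^2/\hat\lambda_t\le\beta_t/\gamma,\qquad \mu_t=1+\alpha_t(1-R_t^2).$$
Before any reset,
$$w_{t+1}=R_t(\mu_tu_t+\beta_th_t),\qquad 1-R_t\mu_t=(1-R_t)\big(1-\alpha_tR_t(1+R_t)\big).\tag{A2}$$
By (A1), $E\sum\beta_t^2\|h_t\|^2\le A\sum_{t\ge t_0}\beta_t^2$. In particular, $\beta_th_t\to0$ almost surely.

We claim that almost surely $\beta_tR_t^2\le\gamma$ infinitely often. Consider a sample path on which this fails. There are then no late resets, and $\gamma<\beta_tR_t^2\le1+\beta_t/2$ for large $t$. Hence
$$\mu_t^2+\beta_t^2\|h_t\|^2=R_{t+1}^2/R_t^2\ge\gamma/2,$$
and so $\min_\pm\|u_{t+1}\pm u_t\|\to0$.

Fix linearly independent points $z_1,\dots,z_n$ in the support of $P$. Then $\max_i|u^Tz_i|$ is bounded below on $S$. Say that a $j$-run starts at $t$ if $x_t,\dots,x_{t+2j}$ all lie within $1/j$ of the first $z_i$ maximizing $|u_t^Tz_i|$. Given the past, this has probability at least some $p_j>0$. By Fatou's lemma, $\liminf\hat\lambda_t<\infty$. The conditional Borel–Cantelli lemma therefore gives, for every $j$, infinitely many $j$-runs that start with $\hat\lambda_{t-1}$ below a random bound independent of $j$.

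For large $j$, the squared output is nearly constant and bounded below along any sufficiently late run of this kind. By (1), $y_t^2/\hat\lambda_t\in[1/2,3/2]$ on its second half. There $|\mu_t|\le1-\gamma/2+o(1)$, so $R_{t+1}^2\le(1-\gamma/2)R_t^2$. At the end of the run, $\beta_tR_t^2\le2(1-\gamma/2)^j<\gamma$. This contradiction proves the claim.

If $\alpha_t\le1/2$ and $\alpha_tR_t^2\le2$, then $R_t|\mu_t|\le\max(R_t,1)$. With or without a reset, it follows that
$$\max(R_{t+1}^2,1)\le\max(R_t^2,1)\,(1+\beta_t^2\|h_t\|^2).$$
Choose $t_1$ with $\beta_{t_1}\le\gamma/2$, $\beta_{t_1}R_{t_1}^2\le\gamma$, and $\prod_{t\ge t_1}(1+\beta_t^2\|h_t\|^2)\le2$. Induction gives $R_t^2\le2\max(R_{t_1}^2,1)$ for $t\ge t_1$. Thus $R_t$ is bounded, $\mu_t\to1$, and the resets stop. With probability tending to one as $t_0\to\infty$, we can take $t_1=t_0$, and then $R_t^2\le2$ at all times.

*Part 3: Averaging.* Put $\Gamma(u,x)=((u^Tx)\Pi_ux,\ (u^Tx)^2)$ and $\bar\Gamma(u)=E\{\Gamma(u,x_0)/\Lambda(u)\}$. The first component of $\bar\Gamma$ is $F$. The second is continuous and positive.

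Run (1) with the direction frozen at $u$. Let $\Lambda_j$ be its value after $j$ steps from $\lambda$. Let $\Lambda_j^*$ be its value, with the same patterns, from an independent copy $\Lambda_0^*$ of $\Lambda(u)$. Define
$$U(u,\lambda)=\sum_{j\ge1}\Big(E\frac{\Gamma(u,x_j)}{\Lambda_j}-\bar\Gamma(u)\Big)=\sum_{j\ge1}q^j\,E\,\frac{\Gamma(u,x_j)(\Lambda_0^*-\lambda)}{\Lambda_j\Lambda_j^*}.$$
Hölder's inequality and (A1) give $\|U\|+\|D_uU\|\le A(\lambda+1/\lambda)^3$. The Markov property gives
$$U(u,\lambda)=E\{\Gamma(u,x_1)/\Lambda_1-\bar\Gamma(u)+U(u,\Lambda_1)\}.$$
Writing $U_t=U(u_t,\hat\lambda_{t-1})$, we obtain
$$\frac{\Gamma(u_t,x_t)}{\hat\lambda_t}-\bar\Gamma(u_t)=D_t+(U_t-U_{t+1})+\big[U(u_{t+1},\hat\lambda_t)-U(u_t,\hat\lambda_t)\big],\tag{A3}$$
where $D_t$ is a martingale difference. Both $D_t$ and $U_t$ are bounded in $L^2$.

Multiply (A3) by $b_t$ and sum. The first term gives a martingale with variance at most $A\sum_{t\ge t_0}b_t^2$. The second gives
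$$b_{t_0}U_{t_0}-b_TU_{T+1}-\sum_{t_0<t\le T}(b_{t-1}-b_t)U_t .$$
Here $E\sum_T b_T^2\|U_{T+1}\|^2\le A\sum_{t\ge t_0}b_t^2$ and $E\sum_t(b_{t-1}-b_t)\|U_t\|\le Ab_{t_0}$. So both series converge almost surely. Using Doob's inequality for the first, their maximal partial sums tend to zero in probability as $t_0\to\infty$.

Whenever $\mu_t\ge1/2$, (A2) gives $\|u_{t+1}-u_t\|\le2\beta_t\|h_t\|$. The last term of (A3) is then at most $A\beta_t(\hat\lambda_t+1/\hat\lambda_t)^3\|h_t\|$, and this bound has mean $O(\beta_t)$. Since $\sum b_t\beta_t<\infty$, the third series also converges almost surely.

Taking $b_t=\beta_t$ in the second component of (A3) shows that $\sum\alpha_t=\infty$. For large $t$, (A2) gives $R_{t+1}\ge\min(R_t,1)$, so $R_t\ge R_*$ for a random $R_*>0$. It also gives
$$|1-R_{t+1}|\le(1-R_*\alpha_t)|1-R_t|+O(\beta_t^2\|h_t\|^2).$$
Hence $R_t\to1$, which proves (a).

When $R_t^2\le2$ and $\beta_t\le\gamma/2$, we have $|\mu_t-1|\le\beta_t/\gamma\le1/2$. Normalizing (A2) then gives
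$$\|e_t-(h_t-F(u_t))\|\le A\beta_t(1+\|h_t\|^2).$$
These conditions hold almost surely for all large $t$. They hold for all $t\ge t_0$ with probability tending to one. Together with the first component of (A3) and the fact that $\sum_{t\ge t_0}b_t\beta_t\to0$, this proves (b).

*Part 4: Shadowing.* Let $Z$ be the supremum in (b) for $b_t=t^{-3/4}$, and put $\tilde u_t=u_t+\sum_{j\ge t}e_j/j$. Abel summation gives $\|\tilde u_t-u_t\|\le2Zt^{-1/4}$. Also $\tilde u_{t+1}=\tilde u_t+F(u_t)/t$.

Let $\varphi_\tau$ be the flow of the extension of $F$. It preserves length and has Lipschitz constant at most $e^{|\tau|/8}$. Comparison with one Euler step gives
$$\|\tilde u_{j+1}-\varphi_{\log(1+1/j)}(\tilde u_j)\|\le A(Zj^{-5/4}+j^{-2}).$$
For fixed $t$, consecutive terms of the sequence $\varphi_{\log(t/j)}(\tilde u_j)$, $j\ge t$, differ by at most $((j+1)/t)^{1/8}$ times this bound. These differences are summable. By the flow property, the limits are the values $\xi(\log t)$ of a single solution, and
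$$\|u_t-\xi(\log t)\|\le A(Zt^{-1/4}+t^{-1}).$$
The length of $\xi$ is constant, so it equals one. Parts (a) and (b) now give (c). □

### Proof of Proposition 2

Put $\kappa=\gamma K\ge\gamma$. We may assume that $\kappa\le1/10$. Constants now depend only on $B$. We first show that
$$\Big\|F-\frac{\Pi_uCu}{u^TCu}\Big\|_{C^1(S)}\le A\kappa.\tag{A4}$$

Write $F=\Pi_uH$, where $H(u)=E\{(u^Tx_0)x_0/\Lambda(u)\}$ for $u\ne0$. The map $H$ is homogeneous of degree $-1$. Also $H(u)=C^{1/2}\tilde H(C^{1/2}u)$, where $\tilde H$ belongs to the whitened inputs, which have the same kurtosis. So it suffices to take $C=I$ and compare $H$ and its first derivatives with those of $u/\|u\|^2$ at a unit vector $u$.

Put $y=u^Tx_0$ and $\ell=\Lambda-\gamma y^2$. Then $\ell$ is independent of $x_0$ and has mean $q$. For $\tau>0$, the Cauchy–Schwarz inequality gives
$$1-Ee^{-\tau y^2}\ge E\frac{\tau y^2}{1+\tau y^2}\ge\frac{\tau}{1+K\tau}.$$
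Therefore
$$-\log Ee^{-s\ell}\ge\sum_{k\ge1}\frac{\gamma q^ks}{1+\kappa q^ks}\ge q\int_0^s\frac{d\rho}{1+\kappa\rho}=\frac q\kappa\log(1+\kappa s).$$
Integrating $Ee^{-s\ell}$ against $s^{j-1}/(j-1)!$, and using Jensen's inequality for the lower bound, we get
$$1\le E\ell^{-j}\le\prod_{i=1}^j(q-i\kappa)^{-1}=1+O(\kappa),\qquad j\le6.\tag{A5}$$

For unit vectors $e$ and $f$, put $\ell'=\gamma\sum_{k\ge1}q^k(u^Tx_{-k})(f^Tx_{-k})$. It has mean $q\,f^Tu$ and variance at most $\kappa$. We have
$$e^TH=E\frac{(e^Tx_0)y}{\Lambda},\qquad e^T\partial_fH=E\frac{(e^Tx_0)(f^Tx_0)}{\Lambda}-2E\frac{(e^Tx_0)\,y\,(\gamma y f^Tx_0+\ell')}{\Lambda^2}.$$
Note that $0\le\ell^{-j}-\Lambda^{-j}\le j\gamma y^2\ell^{-j-1}$. By independence, Hölder's inequality, and (A5), replacing $\Lambda$ by $\ell$ and dropping the term $\gamma yf^Tx_0$ changes each expression by $O(\kappa)$. What remains is
$$e^Tu\;E\ell^{-1}\qquad\text{and}\qquad e^Tf\;E\ell^{-1}-2\,e^Tu\;E\{\ell'\ell^{-2}\}.$$
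By (A5), the variance of $\ell^{-2}$ is $O(\kappa)$. Hence so is its covariance with $\ell'$, and $E\{\ell'\ell^{-2}\}=f^Tu+O(\kappa)$. This proves (A4).

Put $\epsilon=\kappa/g\le\delta_0$. By (A4), $F/g$ is within $A\epsilon$ in $C^1$ of the gradient of
$$L_g(u)=(2g)^{-1}\log(1+g\,u^TBu).$$
Together with their limit at $g=0$, these functions form a compact family whose only critical points are the nondegenerate points $\pm v_i$. For small $\delta_0$, the inverse function theorem shows that $F$ has exactly $2n$ zeros, one within $A\epsilon$ of each $\pm v_i$.

Let $\Psi$ be a diffeomorphism of $S$, within $A\epsilon$ of the identity in $C^2$, that takes these zeros to the points $\pm v_i$. Put $Y=\nabla(L_g\circ\Psi)$, and let $d(u)$ be the distance from $u$ to the zeros. Then $\|Y\|\ge d(u)/A$ and $\|F/g-Y\|\le A\epsilon\,d(u)$. For small $\delta_0$, it follows that $L_g\circ\Psi$ increases strictly along every nonconstant trajectory of $F$.

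We now use the following standard result [23, Prop. 4.1, Thm. 5.7, Prop. 6.4]. Suppose that $u_{t+1}=u_t+\beta_t(F(u_t)+e_t)$ stays in a compact invariant set of a Lipschitz field $F$, that $\beta_t\to0$ and $\sum\beta_t=\infty$, and that $\sum\beta_te_t$ converges. If $F$ has finitely many zeros and a strict Lyapunov function on that set, then $u_t$ converges to a zero. With Proposition 1, this gives the almost sure convergence of $w_t$.

Finally, $v_1^T\nabla L_g(u)\ge v_1^Tu/A$ when $0\le v_1^Tu\le1/2$. Let $\eta$ be a sufficiently large constant times $\epsilon$, and decrease $\delta_0$ so that $\eta\le1/4$. Then $v_1^TF>0$ on the band $\eta\le v_1^Tu\le2\eta$, and $u_1^*$ is the only zero with $v_1^Tu\ge\eta$. A sequence that starts with $v_1^Tu_{t_0}\ge2\eta$ can cross this band only if
$$\eta\le\beta_{t_0}\max\|F\|+2\sup_T\Big\|\sum_{t=t_0}^T\beta_te_t\Big\|.$$
By Proposition 1(b), the probability of this tends to zero as $t_0\to\infty$. The case $v_1^Tu_{t_0}\le-2\eta$ is symmetric. □
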